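\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title[Total Variation Universality For Perturbed Unitary Matrices]{Gaussian Analytic Functions And Total Variation Universality For Finite-Rank Perturbations Of Unitary Matrices}
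\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study contractive perturbations, of any fixed rank, of an $N\times N$ unitary matrix with Haar-distributed eigenvectors. In rank one and at the critical strength, Forrester--Ipsen and Fares proved for two such models that the eigenvalues converge vaguely to the zeros of a Gaussian analytic function. We prove approximations in total variation on disks whose radius $r$ may tend to $1$, at and beyond the critical strength. For a prescribed spectrum, the error is bounded in terms of traces of powers. The distance tends to zero when $1-r\gg N^{-2/3}\log N$ for Haar matrices, for equally spaced eigenvalues and, in rank one, for nearly uniform i.i.d.\ eigenvalues. For the last model in higher rank we need $1-r\gg N^{-1/2}\log N$. We show that the exponent $2/3$ is optimal for critical rank-one perturbations when the eigenvalues are equally spaced or i.i.d.\ uniform.
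\end{abstract}
\maketitle

\section*{Introduction}

If one row and one column are deleted from a large Haar unitary matrix, the eigenvalues that leave the unit circle look like the zeros of a power series with independent Gaussian coefficients. This follows from the exact formulas of \.Zyczkowski--Sommers \cite{ZS} and Peres--Vir\'ag \cite{PV}. Krishnapur \cite{Kri} showed that deleting $q$ rows and columns leads to the determinant of a series with $q\times q$ Gaussian coefficients.

Fyodorov \cite{Fyo} proposed to multiply one column by a number $t$ instead. Forrester and Ipsen \cite{FI} found that for $t=aN^{-1/2}$ the limit is the zero set of $a-\sum_{k\ge1}c_kz^k$, with $c_k$ independent standard complex Gaussians. This is the scale at which an outlier emerges \cite{DR}. The moduli of the limiting zeros are described in \cite{FKP}.

Two recent papers go beyond the Haar measure. Fares \cite{Far} obtained the same limit, with $a/\sqrt2$ in place of $a$, when the eigenvectors are Haar and the eigenvalues are i.i.d.\ with moments smaller than every power of $1/N$. Li, Liu and Najnudel \cite{LLN} treated the Killip--Nenciu model of the circular $\beta$-ensemble, using the independence of its Verblunsky coefficients. Both papers concern rank one and $t=O(N^{-1/2})$. They prove vague convergence, which describes the boundedly many eigenvalues in a fixed compact subset of the disk.

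Here we strengthen the main theorems of \cite{Far}. The spectrum may be prescribed, the rank is any fixed integer, and $t$ need not be of order $N^{-1/2}$. The approximation is in total variation, on disks that may contain polynomially many eigenvalues. For the rank-one model with i.i.d.\ uniform eigenvalues we find, up to logarithms, the distance to the circle at which it breaks down. The proofs use neither a formula for the density of the perturbed eigenvalues nor Verblunsky coefficients.

\subsection*{Definitions and main results}
Fix $q\ge1$ and write $I$ for the $q\times q$ identity. Throughout,
\[
M=VDV^*,\qquad D=\diag(Z_1,\dots,Z_N),\qquad A=I_N-v(I-t)v^* .
\]
Here $V$ is Haar-distributed on $U(N)$, $|Z_j|=1$, and $v$ is an $N\times q$ matrix with $v^*v=I$. The matrices $V,D,v$ are independent. The parameter $t$ is a deterministic $q\times q$ matrix, which may depend on $N$, with
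\[
\|t\|_{\op}\le 1-N^{-1}.
\]
The setting of \cite{FI,Far} is $q=1$ and $t=aN^{-1/2}$ with $a$ fixed.

Let $\Gamma_1,\Gamma_2,\dots$ be $q\times q$ matrices and $c_1,c_2,\dots$ scalars, all entries being independent standard complex Gaussians. For a $q\times q$ matrix $a$, put
\[
\varphi_a(z):=a-\sum_{k\ge1}\Gamma_kz^k,\qquad z\in\D=\{|z|<1\}.
\]
We denote by $\Sp_r(MA)$ the counting measure of the eigenvalues of $MA$ in $\{|z|<r\}$, and by $\ZZ_r(f)$ that of the zeros of $\det f$ in the same disk. Both are counted with multiplicity, and $\ZZ_r(f)=0$ if $\det f\equiv0$. The total variation distance between the laws of two random objects is $\dtv$. For $1/2\le r<1$ we set
\[
K:=\Big\lceil\frac{60\log N}{1-r}\Big\rceil,\qquad
\eps_N(r):=\sqrt{\frac KN}+\frac{K^{3/2}}N .
\]
Thus $\eps_N(r)\to0$ exactly when $1-r\gg N^{-2/3}\log N$, and $\eps_N(r)=O(\sqrt{\log N/N})$ for fixed $r$. Unless stated otherwise, the positive constants $C,c$ depend only on $q$.

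Our first result applies to a prescribed spectrum.

\begin{theorem}\label{thm:det}
Let $D$ be deterministic. Put $h_k=N^{-1/2}\tr D^{-k}$ and $h(z)=\sum_{k\ge1}h_kz^k$. Let $\Delta$ be the $L^4$ norm of $\sum_{k=1}^{3K}h_kz^k$ for the uniform probability on the unit circle. Then, with $a=\sqrt N\,t$,
\[
\dtv\big(\Sp_r(MA),\,\ZZ_r(\varphi_a-hI)\big)\le C\Big(\eps_N(r)+\frac{\sqrt K\,\Delta+\Delta^2}{\sqrt N}\Big).
\]
\end{theorem}

For fixed $r$, the bound tends to zero as soon as $|\tr D^k|\le N^{3/4-\epsilon}$ for $1\le k\le3K$ and some $\epsilon>0$. For sufficiently rigid spectra, the shift $h$ can be dropped.

\begin{theorem}\label{thm:rigid}
Suppose that, for all $n\le3N^{2/3}$ and $s\in\C^n$,
\begin{equation}\label{eq:SG}
\E\exp\Big(\Re\sum_{k=1}^ns_k\tr D^k\Big)\le\exp\big(Ln|s|^2\big).
\end{equation}
Then, with $a=\sqrt N\,t$ and $C=C(q,L)$,
\[
\dtv\big(\Sp_r(MA),\,\ZZ_r(\varphi_a)\big)\le C\eps_N(r).
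\]
For large $N$, condition \eqref{eq:SG} holds with $L$ independent of $N$ if the $Z_j$ are the $N$-th roots of unity, or if they form a circular $\beta$-ensemble with $\beta>0$ fixed. The case $\beta=2$ is that of a Haar matrix $M$.
\end{theorem}

Independent eigenvalues contribute to the limit.

\begin{theorem}\label{thm:iid}
Let the $Z_j$ be i.i.d., and put $b_N=\max_{1\le k\le3K}|\E Z_1^k|$. Define
\[
\widetilde\varphi(z):=a'-\sum_{k\ge1}(\Gamma_k+c_kI)z^k,\qquad a':=\sqrt N\,(I-t/4)^{-1}t .
\]
Then
\[
\dtv\big(\Sp_r(MA),\,\ZZ_r(\widetilde\varphi)\big)\le C\Big(\eps_N(r)+\sqrt{NK}\,b_N+\mathbf 1_{q\ge2}\frac K{\sqrt N}\Big).
\]
\end{theorem}

For $q=1$, the function $\widetilde\varphi/\sqrt2$ has the law of $\varphi_{a'/\sqrt2}$, and $a'\to a$ when $t=aN^{-1/2}$. Keeping $r$ fixed in Theorems \ref{thm:rigid} and \ref{thm:iid} therefore gives Theorems 2 and 3 of \cite{Far}. In the latter, the moment assumption is weakened to $\sup_{k\ge1}|\E Z_1^k|=o((N\log N)^{-1/2})$.

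The exponent $2/3$ cannot be increased in Theorem \ref{thm:rigid} or Theorem \ref{thm:iid}.

\begin{theorem}\label{thm:opt}
Let $q=1$ and $t=aN^{-1/2}$ with $a\in\C$ fixed. Suppose that the $Z_j$ are either the $N$-th roots of unity or i.i.d.\ uniform. If $(1-r_N)N^{2/3}\log N\to0$, then for every bounded sequence $(a_N)$,
\[
\dtv\big(\Sp_{r_N}(MA),\,\ZZ_{r_N}(\varphi_{a_N})\big)\longrightarrow1 .
\]
\end{theorem}

We make no optimality claim for Haar matrices, nor for the additional term in Theorem \ref{thm:iid} when $q\ge2$.

Since the bounds are uniform in $t$, they also describe the innermost eigenvalues past the critical strength, where the vague limit is empty.

\begin{corollary}\label{cor}
Let $q=1$ and $N^{-1/2}\ll|t|\ll N^{-1/6}$. Assume either \eqref{eq:SG} with $L$ fixed, and put $x=N|t|^2$; or that the $Z_j$ are i.i.d.\ with $\sup_{k\ge1}|\E Z_1^k|\le1/N$, and put $x=N|t|^2/2$. For each real $y$, the number of eigenvalues $\lambda$ of $MA$ with
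\[
|\lambda|^2<1-\frac{\log x-\log\log x+y}{x}
\]
converges in law to a Poisson variable of mean $\re^{-y}$.
\end{corollary}

The eigenvalues are the zeros of $\det(b-F(z))$, where the Taylor coefficients of $F$ are sums of $N$ independent terms. Only the first $K$ coefficients matter. Their third cumulant has size $K/\sqrt N$, so a direct normal approximation stops at $K\approx\sqrt N$. We cancel this cumulant by a M\"obius transformation of $F$, which changes the eigenvalue equation only through its constant term. The fourth cumulant, of size $K^{3/2}/N$, then gives the exponent $2/3$. Removing skewness by a transformation is a classical device for scalar statistics, see \cite{Hall}.

\subsection*{Plan of the paper}
Section \ref{sec:zeros} shows that very small analytic perturbations of a Gaussian polynomial do not affect its zeros in total variation. Section \ref{sec:clt} contains the normal approximation and its consequence for the eigenvalues. Theorems \ref{thm:det} and \ref{thm:rigid} are proved in Section \ref{sec:det}, Theorem \ref{thm:iid} and Corollary \ref{cor} in Section \ref{sec:iid}, and Theorem \ref{thm:opt} in Section \ref{sec:opt}.

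The upper bounds are trivial unless their right-hand sides are small. In Sections \ref{sec:zeros}--\ref{sec:iid} we may therefore assume that $N$ is large and $K\le N^{2/3}$. We will often use
\begin{equation}\label{eq:tail}
\sum_{k>K}r^k\le N^{-59}.
\end{equation}

\section{A Stability Theorem For Zeros Of Random Analytic Functions}\label{sec:zeros}

We write $|\cdot|$ for Euclidean norms. For a matrix this is the Frobenius norm, and for a polynomial it is the $\ell^2$ norm of the coefficients. Let $\mathcal P$ be the real Euclidean space of polynomials $\sum_{k=1}^Kg_kz^k$ with $q\times q$ coefficients. For a matrix function $f=\sum_{k\in\mathbb Z}f_kz^k$ on $|z|=r$, put $\|f\|_r=\sum_k|f_k|r^k$. This norm is submultiplicative. By Cauchy--Schwarz and Parseval, it is at most $C\sup_{|z|=r}(|f|+|f'|)$.

\begin{lemma}\label{lem:zeros}
Let $g$ be a centred Gaussian vector of $\mathcal P$ whose covariance has eigenvalues in $[N^{-3},N]$. Let $P_0$ be a deterministic matrix polynomial of degree at most $K$ with $|P_0|\le N^2$. Let $R_g$ be analytic on $\D$ and measurable in $g$, with $R_g(0)=0$. Suppose that for all $g,g'$ in a Borel set $\Omega$,
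\[
\|R_g\|_r\le N^{-50},\qquad\|R_g-R_{g'}\|_r\le N^{-50}|g-g'| .
\]
Then $\dtv\big(\ZZ_r(P_0+g+R_g),\ZZ_r(P_0+g)\big)\le\PP(g\notin\Omega)+C/N$.
\end{lemma}

\begin{proof}
Write $P=P_0+g$. With probability at least $1-C/N$ we have $|g|\le N^2$. In that case $\sum_k|P_k|\le CN^3$, and $|P'|\le CN^4$ on $\D$.

For $|z|=r$, the matrix $P(z)$ is Gaussian with covariance at least $N^{-3}/4$. It is thus the sum of an isotropic Gaussian with this covariance and an independent matrix. If its least singular value is at most $\kappa$, some column lies within $\sqrt q\,\kappa$ of the span of the others. This has probability at most $CN^3\kappa^2$. Take $\kappa=2N^{-8}$ and a union bound over $CN^{12}$ equally spaced points. The set
\[
\Omega'=\Omega\cap\Big\{|g|\le N^2,\ \sup_{|z|=r}\|P(z)^{-1}\|_{\op}\le N^8\Big\}
\]
then has probability at least $\PP(g\in\Omega)-C/N$. On $\Omega'$ we have $\|P^{-1}\|_r\le CN^{20}$. Hence $E:=P^{-1}R_g$ satisfies $\|E\|_r\le CN^{-30}$, and by the resolvent identity it is $CN^{-9}$-Lipschitz in $g\in\Omega'$.

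We now use a Wiener--Hopf factorization of $I+E$. Let $\Pi_+$ keep the powers $z^k$ with $k\ge1$. By the contraction principle, the equation $B=-\Pi_+(E+EB)$ has a solution, and $B_-:=E+B+EB$ contains only powers $k\le0$. Both $B$ and $B_-$ obey the two bounds just stated for $E$. On the circle,
\[
(P+R_g)(I+B)=P+PB_- .
\]
The left side has no negative powers and has constant term $P(0)$. The right side has no powers above $K$. So $PB_-\in\mathcal P$. As $I+B$ is invertible on $\{|z|\le r\}$,
\[
\ZZ_r(P_0+g+R_g)=\ZZ_r(P_0+\iota(g)),\qquad\iota(g):=g+PB_- .
\]

The sum of the norms of the coefficients of $B_-$ is at most $\|B_-\|_r$. Therefore $|PB_-|\le CN^{-27}$, and $g\mapsto PB_-$ is $CN^{-6}$-Lipschitz on $\Omega'$. It follows that $\iota$ is injective on $\Omega'$, with a $(1+CN^{-6})$-Lipschitz inverse. Since $\dim\mathcal P\le CN$, this inverse increases Lebesgue measure by a factor at most $1+C/N$. The Gaussian densities at $g$ and $\iota(g)$ also differ by a factor at most $1+C/N$. So, for every Borel set $\mathcal A$,
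\[
\PP(g\in\Omega',\ \iota(g)\in\mathcal A)\le(1+C/N)\,\PP(g\in\mathcal A),
\]
which proves the lemma.
\end{proof}

\section{Normal Approximation After A M\"obius Transformation}\label{sec:clt}

In this section the $Z_j$ are independent, and possibly deterministic. Let $x_1,\dots,x_N$ be independent standard Gaussian vectors of $\C^q$, independent of $D$. Put
\[
\xi_j=x_jx_j^*,\qquad S=\frac1N\sum_j\xi_j,\qquad F_k=\frac1{\sqrt N}\sum_j\xi_jZ_j^{-k},\qquad b(S)=\sqrt N\,S^{1/2}(I-t)^{-1}tS^{1/2}.
\]

\begin{lemma}\label{lem:char}
$\Sp_r(MA)$ has the same law as $\ZZ_r\big(b(S)-\sum_{k\ge1}F_kz^k\big)$.
\end{lemma}

\begin{proof}
As in \cite{Far}, Sylvester's identity gives, for $|z|<1$,
\[
\det(MA-z)=\det(M-z)\,\det\Big(t-(I-t)\sum_{k\ge1}v^*M^{-k}v\,z^k\Big).
\]
The isometry $V^*v$ is uniformly distributed and independent of $D$. It can be realized as $x(x^*x)^{-1/2}$, where $x$ has rows $x_j^*$. Then $v^*M^{-k}v=N^{-1/2}S^{-1/2}F_kS^{-1/2}$, and it remains to multiply by constant invertible matrices.
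\end{proof}

\subsection*{Notation and statements}
Let $H$ be the real Euclidean space of sequences $u=(u_k)_{|k|\le K}$ of $q\times q$ matrices with $u_{-k}=u_k^*$. Its inner product is $\langle u,u'\rangle=\sum_k\tr(u_{-k}u'_k)$, and $\dim H\le CK$. For $|\zeta|=1$, the matrix $u(\zeta)=\sum_ku_k\zeta^k$ is Hermitian. We assume in this section that
\begin{equation}\label{eq:frame}
\tfrac12|u|^2\le\frac1N\sum_j\E\tr\big(u(Z_j)^2\big)\le2|u|^2,\qquad u\in H .
\end{equation}

Write $\xi_j=\varrho_jw_jw_j^*$. Here $\varrho_j=|x_j|^2$ has the Gamma$(q)$ law and is independent of the uniform unit vector $w_j$. Define elements of $H$ by
\[
y_j=N^{-1/2}(w_jw_j^*Z_j^{-k})_{|k|\le K},\qquad Y_j=\varrho_jy_j-\E[\varrho_jy_j],\qquad X=\sum_jY_j .
\]
Let $m\in H$ have $m_0=0$ and $m_k=\E F_k$ for $k\neq0$. Then $F_k=m_k+X_k$ for $1\le k\le K$, and $S=I+N^{-1/2}X_0$. For a Hermitian matrix $T$ we have $\E(w_j^*Tw_j)^2=(\tr T^2+(\tr T)^2)/(q(q+1))$. So \eqref{eq:frame} gives
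\begin{equation}\label{eq:frame2}
c\le\sum_j\E\,y_j\otimes y_j\le C,\qquad\text{while}\quad|y_j|^2=\frac{2K+1}N .
\end{equation}

The norm $\|\cdot\|$ of a tensor is its Hilbert--Schmidt norm. The norm of a homogeneous polynomial on $H$ is that of its symmetric tensor, and it is submultiplicative. The entries of the $u_k$ are orthonormal coordinates on the complexification of $H$. Hence the norm of a polynomial is at most the $\ell^2$ norm of any array of coefficients that represents it in these entries.

Write, as a formal series with $\Lambda_p$ homogeneous of degree $p$,
\[
\log\E\,\re^{\langle u,X\rangle}=\sum_{p\ge2}\Lambda_p(u).
\]

For $x\in H$ put $x_+(z)=\sum_{k=1}^Kx_kz^k$. For real $\tau$, define $T_\tau x$ and $Q(x)$ in $H$ by
\[
(T_\tau x)_0=x_0,\quad(T_\tau x)_+=x_+(I-\tau x_+)^{-1},\qquad Q(x)_0=0,\quad Q(x)_+=x_+^2,
\]
where the series are taken modulo $z^{K+1}$. The $T_\tau$ form a group of polynomial bijections of $H$. This group is the flow of the vector field $Q$.

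Let $G$ be a centred Gaussian vector of $H$ with covariance $1\le\CC\le q+1$. We require that $G_0,\dots,G_K$ be independent and that, for $k\ge1$, the law of $G_k$ be invariant under multiplication by unit complex numbers. Fix $\gamma\in[1/2,1]$, put $\tau=\gamma/\sqrt N$ and $\delta=1/N$, and set
\[
e_2=\big\|\Lambda_2-\tfrac12\langle u,\CC u\rangle\big\|,\qquad e_3=\big\|\Lambda_3-\tau\langle u,Q(\CC u)\rangle\big\|,
\]
\[
\DD=\eps_N(r)+e_2+e_3+\frac{\sqrt K\,|m|+|Q(m)|}{\sqrt N}.
\]

\begin{proposition}\label{prop:clt}
Let $W=m+X+\delta G'$, where $G'$ is a copy of $G$ independent of $X$. Then
\[
\dtv\big(W,\,T_\tau(m+G)\big)\le C\DD .
\]
\end{proposition}

\begin{proposition}\label{prop:eig}
With $a_\gamma=\sqrt N\,(I-(1-\gamma)t)^{-1}t$, we have
\[
\dtv\big(\Sp_r(MA),\,\ZZ_r(a_\gamma-m_+-G_+)\big)\le C\DD .
\]
\end{proposition}

We first isolate a smooth part of $X$, which is needed in both proofs. The longer proof, that of Proposition \ref{prop:clt}, closes the section.

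\subsection*{A smooth component}
We use the splitting method, as in \cite{BC}. Let $\ell=40$. Fix a smooth density $\psi$, supported in $[0,1/(\ell+1)]$, with finite Fisher information. If the $\eta_{j,i}$ are independent with density $\psi$, then $1+\eta_{j,0}+\dots+\eta_{j,\ell}$ has a bounded density on $[1,2]$. On that interval the density of $\varrho_j$ is bounded below. We can therefore write
\[
\varrho_j=\chi_j(1+\eta_{j,0}+\dots+\eta_{j,\ell})+(1-\chi_j)\varrho'_j,
\]
where all variables on the right are independent and $\chi_j$ is Bernoulli with a fixed positive mean.

For $J\subset\{1,\dots,N\}$ with $|J|\le2$, put $\Sigma_J=\sum_{j\notin J}\chi_j\,y_j\otimes y_j$. The matrix Chernoff bound \cite[Theorem 1.1]{Tro} concerns a sum $\Sigma$ of independent positive semidefinite $d\times d$ matrices of operator norm at most $R$. If $\E\Sigma\ge\mu$, it gives $\PP(\lambda_{\min}(\Sigma)\le\mu/2)\le d\,\re^{-\mu/(8R)}$. By \eqref{eq:frame2} and $K\le N^{2/3}$, there is $c_0>0$ such that
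\begin{equation}\label{eq:chernoff}
\PP(\Sigma_J\ge c_0)\ge1-C\re^{-cN^{1/3}}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:eig}]
We may assume that $\DD$ is smaller than a suitable constant. Expressions involving $S^{1/2}$ are given an arbitrary value when $S$ is not positive definite.

\emph{Step 1: truncation.} Take $G'$ independent of all the variables above. On the event $\Sigma_\emptyset\ge c_0$, add $\delta\chi_j\langle\Sigma_\emptyset^{-1}y_j,G'\rangle$ to $\eta_{j,0}$ for every $j$. The vector of shifts does not depend on the $\eta$'s and has norm at most $C\delta|G'|$. A translation changes the product density $\psi^{\otimes N}$ in $L^1$ by at most its length times the square root of the Fisher information of $\psi$. So this modification costs at most $C\delta\sqrt K$ in total variation. It turns $X$ into $X+\delta G'$. It changes each $F_k$ with $k>K$ by a linear function of $G'$ bounded by $C\delta|G'|$.

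Condition on everything except $G'_+$. With probability at least $1-C/N$, the unmodified variables satisfy
\[
\Sigma_\emptyset\ge c_0,\qquad\sum_j\varrho_j\le2qN,\qquad|X_0|\le\sqrt N/4,\qquad|\delta G_0'|\le1 .
\]
Then $|F_k|\le2q\sqrt N$ for all $k$. Also $|b(I+N^{-1/2}W_0)|\le CN^{3/2}$, because $\|(I-t)^{-1}\|_{\op}\le N$. By \eqref{eq:tail}, Lemma \ref{lem:zeros} applies with $g=-\delta G'_+$, with $\Omega=\{|g|\le1\}$, and with $R_g$ the part of degree above $K$ of the modified series. With Lemma \ref{lem:char} we get
\[
\dtv\Big(\Sp_r(MA),\,\ZZ_r\big(b(I+N^{-1/2}W_0)-W_+\big)\Big)\le C\eps_N(r).
\]

\emph{Step 2: undoing the M\"obius map.} By Proposition \ref{prop:clt}, we may replace $W$ by $T_\tau(m+G)$. We are left with the function $b(S)-p$, where now $S=I+N^{-1/2}G_0$, $f=m_++G_+$, and $p$ is the Taylor polynomial of degree $K$ of $f(I-\tau f)^{-1}$. Condition on $G_0$. We may assume $|G_0|\le N^{1/4}$.

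We have $\sup_\D|m_+|\le\sqrt K|m|\le\DD\sqrt N$. A union bound over a net gives $\sup_\D|G_+|\le C\sqrt{K\log N}$ with probability at least $1-1/N$. So the event $\Omega=\{\tau\sup_\D|f|\le1/2\}$ has probability at least $1-1/N$. On it, $I-\tau f$ is invertible throughout $\D$.

Put $J_0=(I-(1-\gamma)t)^{-1}$ and
\[
J_1=J_0(I-t)S^{-1/2},\qquad J_2=J_0\big((I-t)S^{-1/2}+\gamma tS^{1/2}\big).
\]
Let $[\,\cdot\,]_{>K}$ denote the part of degree above $K$. Since $p(I-\tau f)=f-\tau[pf]_{>K}$,
\[
J_1\,(b(S)-p)\,(I-\tau f)\,S^{-1/2}=a_\gamma-J_2fS^{-1/2}+\tau J_1[pf]_{>K}S^{-1/2}.
\]
Here $J_1$ is bounded and invertible. Both $J_2$ and $S^{-1/2}$ are within $C|G_0|/\sqrt N$ of $I$.

On $\Omega$, the function $f(I-\tau f)^{-1}$ is bounded by $C\sqrt N$ on $\D$, and it is $4$-Lipschitz in $f$ for the supremum norm. By Cauchy's estimates, the coefficients of $pf$ are bounded by $CN^2$ and are $CN^2$-Lipschitz in $G_+$. By \eqref{eq:tail} and Lemma \ref{lem:zeros} with $g=-J_2G_+S^{-1/2}$, the last term can be dropped at a cost $C/N$.

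Finally, the relative entropy between the Gaussian laws of $J_2fS^{-1/2}$ and $f$ is at most $C|G_0|^2(K+|m|^2)/N$. We conclude by Pinsker's inequality, averaged over $G_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
\emph{Step 1: interpolation.} Let $G^{(1)},\dots,G^{(N)}$ be independent copies of $G$. For $0\le s\le\pi/2$, put
\[
Y_j^s=\sin s\;Y_j+\Big(\frac{\cos^2s+\delta^2\sin^2s}N\Big)^{1/2}G^{(j)},\qquad W^s=m+\sum_jY_j^s .
\]
Then $W^0$ has the law of $m+G$, and $W^{\pi/2}$ has the law of $W$. For each fixed $p$, the $L^p$ norms of $|Y_j^s|$ and $|\partial_sY_j^s|$ are $O(\sqrt{K/N})$. The cumulant series of $W^s$ is
\begin{equation}\label{eq:Ls}
\Lambda^s(u)=\langle m,u\rangle+\tfrac12\langle u,\CC u\rangle+\sum_{p\ge2}(\sin s)^p\,\EE_p(u),
\end{equation}
where $\EE_2=\Lambda_2-\frac{1-\delta^2}2\langle u,\CC u\rangle$ and $\EE_p=\Lambda_p$ for $p\ge3$. Note that $\|\EE_2\|\le C\DD$.

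Let $\Phi$ be smooth and compactly supported with $|\Phi|\le1$. Put $\theta(s)=-\tau\sin^3s$ and $\Psi=\Phi\circ T_{\theta(s)}$. The function $\Psi$ has the same three properties, and
\begin{equation}\label{eq:deriv}
\frac d{ds}\E\,\Phi(T_{\theta(s)}W^s)=\E\big\langle\partial_sW^s+\theta'(s)Q(W^s),\nabla\Psi(W^s)\big\rangle .
\end{equation}
It suffices to bound this by $C\DD$.

\emph{Step 2: derivative bounds.} We claim that for $|J|\le2$, $p\le\ell+1$ and $y\in H$,
\begin{equation}\label{eq:smooth}
\Big\|\E\,\nabla^p\Psi\Big(y+\sum_{j\notin J}Y_j^s\Big)\Big\|\le C .
\end{equation}
The idea is to put one derivative on each factor of a convolution, compare \cite{BCG}. Suppose that a random vector $U$ is the sum of $U_1,\dots,U_p$ and a remainder. Suppose that $\E\nabla f(U_i)=\E f(U_i)\sigma_i$ for test functions $f$, where $\E\,\sigma_i\otimes\sigma_i\le\kappa$, and that the pairs $(U_i,\sigma_i)$ and the remainder are independent. Then, for every tensor $T$,
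\[
|\langle T,\E\nabla^p\Psi(U)\rangle|=|\E\,\Psi(U)\langle T,\sigma_1\otimes\dots\otimes\sigma_p\rangle|\le\kappa^{p/2}\|T\| .
\]

Splitting the Gaussian part into $p$ independent pieces proves \eqref{eq:smooth} for $s\le\pi/4$. For all $s$ it gives the bound $C\delta^{-p}$, even conditionally on the non-Gaussian variables. For $s\ge\pi/4$, condition on all the $Z_j,w_j,\chi_j,\varrho_j'$. If $\Sigma_J\ge c_0$, take
\[
U_{i+1}=\sin s\sum_{j\notin J}\chi_j\eta_{j,i}y_j,\qquad
\sigma_{i+1}=-\frac{\Sigma_J^{-1}}{\sin s}\sum_{j\notin J}\chi_j\frac{\psi'}{\psi}(\eta_{j,i})\,y_j .
\]
Integration by parts gives the required identity, with $\kappa\le C$. By \eqref{eq:chernoff}, the complementary event contributes at most $CN^p\re^{-cN^{1/3}}$. This proves \eqref{eq:smooth}.

\emph{Step 3: cumulant expansion.} This is a multivariate form of the expansion in \cite{KKP}. Use coordinates in an orthonormal basis $(\mathbf e_\alpha)$ of $H$ in which each vector is supported on one pair of indices $\pm k$. Let $|J|\le2$ and $Y=\sum_{j\in J}Y_j^s$. Let $\pi$ be a product of at most two coordinates of the vectors $Y_j^s$ and $\partial_sY_j^s$ with $j\in J$. Define the formal series
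\[
R(u)=\E[\pi\,\re^{\langle u,Y\rangle}]\big/\E[\re^{\langle u,Y\rangle}].
\]
Its component of degree $p\le\ell$ has norm at most $C(K/N)^{p/2}$. Let $R_{<\ell}$ be its part of degree below $\ell$. Comparing coefficients shows that
\[
\E[\pi f(Y)]=\E[R_{<\ell}(\nabla)f(Y)]
\]
for every polynomial $f$ of degree below $\ell$.

Now let $f(y)=\E\,\partial_\alpha\Psi(y+W^s-Y)$, and let $\tilde f$ be $f$ minus its Taylor polynomial of degree $\ell-1$ at $0$. By \eqref{eq:smooth}, $\|\nabla^p\tilde f(y)\|\le C|y|^{\ell-p}$ for $p\le\ell$. Since $W^s-Y$ is independent of $(\pi,Y)$, we obtain
\begin{equation}\label{eq:cum}
\E[\pi\,\partial_\alpha\Psi(W^s)]=\E[R_{<\ell}(\nabla)\partial_\alpha\Psi(W^s)]+O\big((K/N)^{\ell/2}\big).
\end{equation}

Let $\Lambda^{(j)}$ be the cumulant series of $Y_j^s$. For $\pi=(Y_j^s)_\mu$ we have $R=\partial_\mu\Lambda^{(j)}$. For $\pi=(Y_i^s)_\mu(Y_j^s)_\nu$ we have $R=\partial_\mu\Lambda^{(i)}\partial_\nu\Lambda^{(j)}+\mathbf 1_{i=j}\partial_\mu\partial_\nu\Lambda^{(j)}$. For $\pi=(\partial_sY_j^s)_\alpha$, the sum of $u_\alpha R$ over $\alpha$ is $\partial_s\Lambda^{(j)}$.

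For $u\in H$, let $Q_u$ be the symmetric operator with $\langle u,Q(x)\rangle=\langle x,Q_ux\rangle$. The right side of \eqref{eq:deriv} expands into $O(N^2K^3)$ terms of the form \eqref{eq:cum}. Their coefficients are $O(N)$, since the coordinates of $m$ are $O(\sqrt N)$. As $(K/N)^{\ell/2}\le N^{-6}$, it equals $\E[\mathcal S_{\le\ell}(\nabla)\Psi(W^s)]+O(1/N)$, where
\[
\mathcal S(u)=\partial_s\Lambda^s+\theta'(s)\Big(\langle\nabla\Lambda^s,Q_u\nabla\Lambda^s\rangle+\operatorname{Tr}(Q_u\nabla^2\Lambda^s)\Big).
\]
By \eqref{eq:smooth}, it remains to show that each component of $\mathcal S$ of degree at most $\ell$ has norm at most $C\DD$.

\emph{Step 4: size of the cumulants.} We regard an $H$-valued homogeneous polynomial of degree $p$ as a linear map $H^{\otimes p}\to H$. It then has an operator norm as well as a Hilbert--Schmidt norm. For fixed $p\ge2$,
\begin{equation}\label{eq:size}
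\|\nabla\Lambda_p\|_{\op}\le C(K/N)^{(p-2)/2},\qquad\text{and hence}\qquad\|\Lambda_p\|\le C\sqrt K\,(K/N)^{(p-2)/2}.
\end{equation}
Indeed, by the moment--cumulant formula, the tensor of $\Lambda_p$ is a fixed linear combination of tensors $\sum_j\E\,U_{j,1}\otimes\dots\otimes U_{j,p}$. Each $U_{j,i}$ is a copy of $\varrho_jy_j$, and the copies are equal or independent according to a partition of $\{1,\dots,p\}$. Pair such a tensor with $u\otimes T$, where $|u|=\|T\|=1$. By Cauchy--Schwarz, the result is at most
\[
\Big(\sum_j\E\langle u,U_{j,1}\rangle^2\Big)^{1/2}\Big(\sum_j\E\,\|T(U_{j,2},\cdot)\|^2\prod_{i\ge3}|U_{j,i}|^2\Big)^{1/2}.
\]
The $\varrho$'s are independent of the $y$'s and have all moments. So \eqref{eq:frame2} bounds this by $C(K/N)^{(p-2)/2}$.

\emph{Step 5: the cancellation.} The field $Q$ has three properties:
\begin{equation}\label{eq:Q}
\|Q_{\mathbf e_\alpha}\|_{\op}\le C,\qquad\|Q_u\|\le C\sqrt K\,|u|,\qquad\operatorname{Tr}(Q_u\CC)=0 .
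\end{equation}
The first holds because $|Q(x)_k|\le|x|^2$ for each $k$. For the second, each entry of $u$ occurs in $O(K)$ coefficients of the quadratic form $\langle u,Q(x)\rangle$. The third says that $\E Q(G)=0$, which follows from circular symmetry.

Insert \eqref{eq:Ls} into $\mathcal S$. The cubic part of $\partial_s\Lambda^s$ and the term $\theta'\langle\CC u,Q_u\CC u\rangle$ add up to
\[
(\sin^3s)'\,\big(\Lambda_3-\tau\langle u,Q(\CC u)\rangle\big),
\]
whose norm is at most $3e_3$. By \eqref{eq:size}, the other parts of $\partial_s\Lambda^s$ have norm at most $C(\|\EE_2\|+K^{3/2}/N)$. The term $\theta'\langle m,Q_um\rangle$ has norm at most $C|Q(m)|/\sqrt N$, and $\operatorname{Tr}(Q_u\CC)$ vanishes.

Up to factors $O(N^{-1/2})$, two kinds of terms remain. The first is $\langle B(u),Q_uB'(u)\rangle$, with $B\in\{\CC,\nabla\EE_p\}$ and $B'\in\{m,\nabla\EE_{p'}\}$. By \eqref{eq:size} we have $\|B\|_{\op}\le C$. So the squared norm of this term is at most
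\[
\sum_\alpha\|B^{\top}Q_{\mathbf e_\alpha}B'\|^2\le CK\|B'\|^2 .
\]
The second is $\operatorname{Tr}(Q_u\nabla^2\EE_p)$. Applying the second bound of \eqref{eq:Q} to each matrix slice of the tensor of $\EE_p$ shows that its norm is at most $C\sqrt K\|\EE_p\|$. By \eqref{eq:size}, these terms contribute at most
\[
C\sqrt{\frac KN}\Big(|m|+\|\EE_2\|+\frac K{\sqrt N}\Big)\le C\DD .\qedhere
\]
\end{proof}

\section{Multiplicative Perturbation Of A Matrix With Prescribed Or Rigid Spectrum}\label{sec:det}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Take $\CC=1$ and $\gamma=1$. Then $a_\gamma=a$, and for $k\ge1$ we have $m_k=h_kI$ and may take $G_k=\Gamma_k$. Since $\sum_{k\le3K}|h_k|^2\le\Delta^2$, we have $|m|\le C\Delta$. Since $Q(m)_+$ is a truncation of $(\sum_{k\le3K}h_kz^k)^2I$, we have $|Q(m)|\le C\Delta^2$.

For a small Hermitian matrix $T$, $\E\exp\tr(T\xi_j)=\det(I-T)^{-1}$. Hence
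\[
\Lambda_p(u)=\frac1{pN^{p/2}}\sum_j\tr\big(u(Z_j)^p\big)=\frac1{pN^{p/2}}\sum_{k_1,\dots,k_p}\tr(u_{k_1}\cdots u_{k_p})\,\tr D^{k_1+\dots+k_p}.
\]
For $p=2,3$, the terms with $k_1+\dots+k_p\ne0$ form a polynomial of norm at most $C(K/N)^{(p-1)/2}\Delta$. For $p=2$ the other terms give $|u|^2/2$. So $e_2\le C\Delta\sqrt{K/N}$. We may assume that this is small, and then \eqref{eq:frame} holds.

Now consider the triples with $k_1+k_2+k_3=0$. There are $O(K)$ of them with a zero index, and they contribute $O(\sqrt{K/N})$ in norm. In every other triple, exactly one index has the sign opposite to the other two. By cyclicity of the trace,
\begin{equation}\label{eq:three}
\sum_{\substack{k_1+k_2+k_3=0\\k_1k_2k_3\ne0}}\tr(u_{k_1}u_{k_2}u_{k_3})=3\langle u,Q(u)\rangle .
\end{equation}
Thus $e_3\le C(1+\Delta)\sqrt{K/N}$, and Proposition \ref{prop:eig} yields
\begin{equation}\label{eq:poly}
\dtv\Big(\Sp_r(MA),\,\ZZ_r\Big(a-\sum_{k=1}^K(\Gamma_k+h_kI)z^k\Big)\Big)\le C\Big(\eps_N(r)+\frac{\sqrt K\Delta+\Delta^2}{\sqrt N}\Big).
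\end{equation}

It remains to restore the tail $\sum_{k>K}(\Gamma_k+h_kI)z^k$. It is independent of $\Gamma_1,\dots,\Gamma_K$. By \eqref{eq:tail}, the bound $|h_k|\le\sqrt N$ and Markov's inequality, its norm $\|\cdot\|_r$ is at most $N^{-50}$ with probability at least $1-C/N$. We condition on the tail and apply Lemma \ref{lem:zeros}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Put $\nu=12LK/N$. By \eqref{eq:SG},
\begin{equation}\label{eq:SG2}
\E\exp\Big(2\Re\sum_{k\le3K}s_kh_k\Big)\le\re^{\nu|s|^2}.
\end{equation}
So $\sum_{k\le3K}h_kz^k$ is sub-Gaussian with variance proxy $CK\nu$ at each point of the circle, and $\E\Delta^4\le C(K^2/N)^2$. We apply \eqref{eq:poly} conditionally on $D$. Its right side has mean at most $C\eps_N(r)$.

To remove the random shift, we use the second moment method for Gaussian mixtures \cite{IS}. Let $h'$ be an independent copy of $h$, and let all sums run over $1\le k\le K$. The chi-square divergence of the law of $(\Gamma_k+h_kI)_{k\le K}$ from that of $(\Gamma_k)_{k\le K}$ satisfies
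\begin{align*}
1+\chi^2&=\E\exp\Big(2q\Re\sum h_k\overline{h'_k}\Big)\le\E\exp\Big(q^2\nu\sum|h'_k|^2\Big)=\E\exp\Big(2q\sqrt\nu\,\Re\sum c_kh'_k\Big)\\
&\le\E\exp\Big(q^2\nu^2\sum|c_k|^2\Big)=(1-q^2\nu^2)^{-K}.
\end{align*}
Both inequalities are \eqref{eq:SG2}. The total variation distance is therefore at most $C\nu\sqrt K\le C\eps_N(r)$. We restore the tail $\sum_{k>K}\Gamma_kz^k$ as before.

We finally check the examples. For the roots of unity, the traces in \eqref{eq:SG} vanish. For the circular $\beta$-ensemble, put $\alpha=2/\beta$. Equip symmetric functions with the inner product for which the products of power sums $\prod_kp_k^{n_k}$ are orthogonal, with squared norms $\prod_k(\alpha k)^{n_k}n_k!$. The Jack functions, indexed by partitions $\lambda$, form an orthogonal basis. By \cite[Lemma 4.2]{JM}, they are also orthogonal in $L^2$ of the ensemble. There they vanish if $\lambda$ has more than $N$ rows, and otherwise their squared norms are multiplied by
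\[
\mathcal N_\lambda=\prod_{(i,j)\in\lambda}\Big(1+\frac{1-\alpha}{N+j\alpha-i}\Big).
\]
If $\alpha\ge1$, then $\mathcal N_\lambda\le1$. If $\alpha<1$, each factor is at most $(N-i+1)/(N-i+\alpha)$. These numbers increase with $i$, and their product over $i\le N$ is at most $N/\alpha$. So a column of length $l$ contributes at most $(N/\alpha)^{l/N}$. In both cases $\mathcal N_\lambda\le\rho^{|\lambda|}$, with $\rho=\max(1,N/\alpha)^{1/N}$. Applying this to the homogeneous components of $\exp(\frac12\sum_ks_kp_k)$ gives
\[
\E\exp\Big(\Re\sum_ks_k\tr D^k\Big)\le\exp\Big(\frac\alpha4\sum_kk\rho^k|s_k|^2\Big).
\]
For large $N$ and $k\le3N^{2/3}$ we have $\rho^k\le2$, and \eqref{eq:SG} follows.
\end{proof}

\section{The Model With I.I.D.\ Eigenvalues}\label{sec:iid}

Conditioning on $D$ would give $\Delta\approx\sqrt K$, and so an error $K/\sqrt N$. To do better in rank one, we keep the eigenvalues random in Proposition \ref{prop:eig}.

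\begin{proof}[Proof of Theorem \ref{thm:iid}]
Take $\gamma=3/4$, so that $a_\gamma=a'$. Define $(\CC u)_0=u_0$ and $(\CC u)_k=u_k+(\tr u_k)I$ for $k\ne0$. We may then take $G_k=\Gamma_k+c_kI$ for $k\ge1$.

Suppose first that $Z_1$ is uniform. Then $m=0$, and for $p=2,3$,
\[
\Lambda_p(u)=\frac{N^{1-p/2}}{p!}\,\E\big(\tr(\xi_1u(Z_1))-\tr u_0\big)^p .
\]
Since $\E(\tr\xi_1T)^2=\tr T^2+(\tr T)^2$, we get $e_2=0$. The coefficients of $\Lambda_3$ and of $\tau\langle u,Q(\CC u)\rangle$ are $O(N^{-1/2})$, and they are supported on $k_1+k_2+k_3=0$. Hence $e_3\le CK/\sqrt N$.

If $q=1$, then $\E\xi_1^3=6$ and $Q(\CC u)=4Q(u)$. By \eqref{eq:three}, the part of $\Lambda_3$ that does not involve $u_0$ is
\[
3N^{-1/2}\langle u,Q(u)\rangle=\tau\langle u,Q(\CC u)\rangle .
\]
Only $O(K)$ coefficients remain, so $e_3\le C\sqrt{K/N}$.

For a general law we may assume that $\sqrt{NK}\,b_N$ is small. Then \eqref{eq:frame} holds, because its middle term differs from $|u|^2$ by at most $2Kb_N|u|^2$. For $p=2,3$, each of the $O(K^p)$ coefficients of $\Lambda_p$ differs from its value in the uniform case by $O(N^{1-p/2}b_N)$. This adds at most $C\sqrt{NK}\,b_N$ to $e_2+e_3$. Moreover $|m|\le C\sqrt{NK}\,b_N\le1$, and $|Q(m)|\le C\sqrt K|m|^2$.

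We apply Proposition \ref{prop:eig} and then remove the Gaussian shift $m_+$, at a cost $C|m|$. The Gaussian tail is restored by Lemma \ref{lem:zeros}, as in Section \ref{sec:det}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $r^2=1-(\log x-\log\log x+y)/x$. Since $1\ll x\ll N^{2/3}$, we have $K=O(x\log N/\log x)=o(N^{2/3})$. So the error in Theorem \ref{thm:rigid} or Theorem \ref{thm:iid} tends to zero. By \cite[Theorem 1.7(b)]{FKP}, if $|a|^2=x\to\infty$, the number of zeros of $\varphi_a$ in the disk of radius $r$ converges to a Poisson variable of mean $\re^{-y}$. In the i.i.d.\ case, $|a'|^2/2=x(1+O(|t|))$. This changes $y$ by $O(|t|\log x)=o(1)$, which by monotonicity does not affect the limit.
\end{proof}

\section{Optimality Of The Exponent $2/3$}\label{sec:opt}

We now work under the assumptions of Theorem \ref{thm:opt}. Constants may depend on $a$ and on $\sup_N|a_N|$. We call (i) the case of roots of unity and put $\sigma=1$ there. We call (ii) the i.i.d.\ uniform case and put $\sigma=\sqrt2$ there. By Lemma \ref{lem:char}, the eigenvalues in $\D$ have the law of the zeros of
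\[
f_N(z)=\frac1{\sigma\sqrt N}\sum_j\xi_j\Big(U(z\overline{Z_j})-\frac t{1-t}\Big),\qquad U(w)=\frac w{1-w},
\]
where the $\xi_j$ are independent standard exponential variables.

For $n\ge1$, let $\rho_n=\sqrt{n/(n+1)}$, so that $\sum_{k\ge1}\rho_n^{2k}=n$. Put
\[
I_n(f)=\frac1{2\pi}\int_0^{2\pi}\log\frac{|f(\rho_n\re^{\ri\theta})|}{\sqrt n}\,d\theta .
\]
By Jensen's formula,
\begin{equation}\label{eq:jensen}
I_{2n}(f)-I_n(f)=-\log\sqrt2+\sum_{f(w)=0}\log\frac{\max(\rho_{2n},|w|)}{\max(\rho_n,|w|)} .
\end{equation}
This depends only on the zeros in $\{|z|<\rho_{2n}\}$. We show that it has a bias of order $n/N$, while its fluctuations are at most $n^{-1/2}$ up to logarithms.

\begin{lemma}\label{lem:bias}
Let $N^{2/3}\ll n\le2N^{3/4}$ and $\omega=n/N$. Put $\kappa=1/2$ in case (i) and $\kappa=3/8$ in case (ii). Then
\[
\E I_n(f_N)=\E\log|c_1|-\kappa\omega+o(\omega),\qquad\E I_n(\varphi_{a_N})=\E\log|c_1|+o(\omega).
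\]
Both $I_n(f_N)$ and $I_n(\varphi_{a_N})$ have variance at most $C(\log N)^3/n$.
\end{lemma}

\begin{proof}
Note that $n^{-1/2}=o(\omega)$. Fix $z$ with $|z|=\rho_n$; all estimates below are uniform in $z$. Let $W=f_N(z)/\sqrt n$ and $\widehat\mu(\lambda)=\E\exp(2\ri\Re\overline\lambda W)$. Put
\[
y(\zeta)=\frac2{\sigma\sqrt{Nn}}\Re\Big[\overline\lambda\Big(U(z\overline\zeta)-\frac t{1-t}\Big)\Big],
\]
so that $|y|\le C|\lambda|\sqrt\omega$. Writing $\int$ for the average over the unit circle, we have
\[
\widehat\mu=\prod_j(1-\ri y(Z_j))^{-1}\ \text{ in case (i)},\qquad\widehat\mu=\Big(\int(1-\ri y)^{-1}\Big)^N\ \text{ in case (ii)}.
\]

\emph{Step 1: decay of $\widehat\mu$.} Uniformly for $|x|\le1$, we have $U(\rho_n\re^{\ri x/n})/n\to(1/2-\ri x)^{-1}$. The limit takes the values $2$ and $1+\ri$. So, whatever the argument of $\lambda$, there is an arc of length $c/n$ on which $|y|\ge c|\lambda|\sqrt\omega$. It follows that
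\[
|\widehat\mu|\le(1+c\omega|\lambda|^2)^{-c/\omega}\ \text{ in case (i)},\qquad|\widehat\mu|\le\re^{-c\min(|\lambda|^2,1/\omega)}\ \text{ in case (ii)}.
\]

Case (ii) needs a further bound for very large $\lambda$. The point $U(z\overline\zeta)$ runs once around a circle of radius at most $2n$, at speed at least $1/8$. So it lies in a given strip of width $w$ with probability at most $C\sqrt{nw}$. Thus $|y|\le|\lambda|^{1/2}$ with probability at most $CN|\lambda|^{-1/4}$, and $|\widehat\mu|\le|\lambda|^{-N/8}$ for $|\lambda|\ge N^9$.

In both cases the integral of $|\widehat\mu|$ over $\C$ is bounded, and its integral over $|\lambda|>\log N$ is $o(1/N)$. In particular $W$ has a density bounded by $C$. The same holds if one summand of $f_N$ is omitted.

\emph{Step 2: the mean.} For $U=U(z\overline\zeta)$, Parseval's identity gives $\int U^p=0$ for $p\ge1$, and
\[
\int|U|^2=n,\qquad\int U^2\overline U=n^2,\qquad\int U^3\overline U=n^3,\qquad\int|U|^4=2n^3+n^2 .
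\]
Put $M_p=N\int y^p$. The term $t/(1-t)$ changes $y$ by $O(|\lambda|/(N\sqrt n))$. So, up to errors $O(n^{-1/2}|\lambda|^p)$,
\[
M_1=0,\quad M_2=\frac{2|\lambda|^2}{\sigma^2},\quad M_3=\frac{6\sqrt\omega}{\sigma^3}|\lambda|^2\Re\lambda,\quad M_4=\frac{4\omega}{\sigma^4}\big(3|\lambda|^4+2|\lambda|^2\Re(\lambda^2)\big).
\]
The function $y$ extends analytically to $\rho_n^{1/2}\le|\zeta|\le\rho_n^{-1/2}$, where it is $O(|\lambda|)$. So in case (i), $\sum_jy(Z_j)^p$ differs from $M_p$ by $O(N\rho_n^{N/2}|\lambda|^p)$, which is negligible.

Let $|\lambda|\le\log N$. Then $\log\widehat\mu$ equals $\sum_{p\le4}\ri^pM_p/p$ in case (i), and $\sum_{p\le4}\ri^pM_p$ in case (ii), up to $O(\omega^{3/2}|\lambda|^5+(|\lambda|^2+|\lambda|^4)/N)$. In both cases,
\[
\log\widehat\mu=-|\lambda|^2-\ri\vartheta\sqrt\omega\,|\lambda|^2\Re\lambda+\omega\big(3|\lambda|^4+2|\lambda|^2\Re(\lambda^2)\big)+o(\omega)(|\lambda|+|\lambda|^5),
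\]
with $\vartheta=2$ in case (i) and $\vartheta=3/\sqrt2$ in case (ii). The average $\overline\mu(x)$ of $\widehat\mu$ over the circle $|\lambda|=x\le\log N$ is therefore
\[
\overline\mu(x)=\re^{-x^2}\Big(1+\omega\Big(3x^4-\frac{\vartheta^2}4x^6\Big)+o(\omega)(x+x^{15})\Big).
\]
Now $\overline\mu(x)=\E J_0(2x|W|)$, where $J_0$ is the Bessel function. Frullani's formula gives $\int_0^\infty(J_0(sx)-J_0(s'x))\,dx/x=\log(s'/s)$. Fubini's theorem applies, since $\log|W|$ is integrable. With Step 1, we obtain
\[
\E\log|W|-\E\log|c_1|=-\int_0^\infty\big(\overline\mu(x)-\re^{-x^2}\big)\frac{dx}x=-\Big(\frac32-\frac{\vartheta^2}4\Big)\omega+o(\omega).
\]
Since $3/2-\vartheta^2/4=\kappa$, averaging over $z$ gives the first assertion.

\emph{Step 3: the variance.} If $W'$ has a density bounded by $C$ and $w\in\C$, then
\[
\E\log^2|1+w/W'|\le C|w|^2\log(2+1/|w|)\le C(|w|^2\log N+N^{-2}).
\]
For the first inequality, rescale on $|W'|\le2|w|$, and bound the logarithm by $2|w/W'|$ elsewhere.

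Let $f_N^{(j)}$ be $f_N$ without its $j$-th summand. Condition on $(\xi_j,Z_j)$. Use the last bound, Minkowski's inequality in $\theta$, and $\int|U|\le C\log n$. This gives
\[
\E\big(I_n(f_N)-I_n(f_N^{(j)})\big)^2\le\frac{C(\log N)^3}{Nn}.
\]
The Efron--Stein inequality then yields $\Var I_n(f_N)\le C(\log N)^3/n$.

\emph{Step 4: the Gaussian function.} The variable $\varphi_{a_N}(z)/\sqrt n$ has the law of $c_1+a_N/\sqrt n$. The map $w\mapsto\E\log|c_1+w|$ is smooth, so the mean is $\E\log|c_1|+O(n^{-1/2})$. For two points of the circle at angle $\theta$, the correlation of the values of $\varphi_{a_N}$ has modulus $(1-\rho_n^2)/|1-\rho_n^2\re^{\ri\theta}|$. By Gebelein's inequality \cite[Chapter 10]{Jan}, this modulus bounds the correlation of any square-integrable functions of the two values. Its average over $\theta$ is $O(\log n/n)$, which gives the variance bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
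Take $n=\min\{N^{3/4},1/(8(1-r_N))\}$. Then $\rho_{2n}<r_N$ and $n\gg N^{2/3}\log N$. By \eqref{eq:jensen}, the statistic $I_{2n}(f)-I_n(f)$ is a function of $\ZZ_{r_N}(f)$. By Lemma \ref{lem:bias}, its standard deviation for $f=f_N$ and for $f=\varphi_{a_N}$ is at most $C(\log N)^{3/2}n^{-1/2}=o(n/N)$. Hence
\[
\frac Nn\big(I_{2n}(f)-I_n(f)\big)
\]
converges in probability to $-\kappa$ for $f=f_N$, and to $0$ for $f=\varphi_{a_N}$. Since $\kappa\ne0$, the total variation distance tends to $1$.
\end{proof}

\end{document}
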